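# Log-Concave Sampling on Metric Graphs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric graph is a network whose edges are intervals. Recent algorithms simulate one Langevin particle on such a network. We ask when the equilibrium law of $N$ interacting particles can be sampled efficiently. On the line, a smooth and strongly convex energy is enough. At a branching vertex, we show that convexity must be replaced by a different condition: the slopes of the energy along the incident edges must lie in an explicit cone determined by the jump probabilities.

On star graphs this cone is an exact computational threshold. Inside it, the Gibbs sampler contracts entropy at the Euclidean rate $1/(\kappa N)$, where $\kappa$ is the condition number, and the Langevin diffusion satisfies a log-Sobolev inequality uniformly in $N$. At every slope vector outside it, the Langevin diffusion can mix exponentially slowly and sampling is NP-hard, with $\kappa$ bounded. In particular, strongly geodesically log-concave sampling on a product of tripods is NP-hard. On arbitrary metric trees, the cone condition gives the Brascamp–Lieb inequality with its Euclidean constant.

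## 1 Introduction

Blood vessels, dendrites and roads are thin enough to be treated as one-dimensional, except at their junctions. Metric graphs model this geometry. A diffusion on a metric graph solves a stochastic differential equation on each edge and leaves a vertex $v$ according to jump probabilities $b_v$ (Freidlin & Sheu, 2000).

Dwaraknath & Ying (2025) proposed a timestep splitting scheme for these diffusions and used it for Langevin sampling. They asked for non-asymptotic guarantees, for versions of the samplers that come from convex optimization, and for an extension to interacting particles. Anagnostakis (2025) bounds the discretization error of a different scheme for one particle. With $N$ interacting particles the state space is $N$-dimensional, and the main difficulty becomes the mixing time.

In Euclidean space, strong convexity removes this difficulty. It gives dimension-free Poincaré and log-Sobolev inequalities (Brascamp & Lieb, 1976; Bakry & Émery, 1985) and entropy contraction for the Gibbs sampler (Ascolani, Lavenant & Zanella, 2024). The geometric facts behind these results are false on metric graphs. The geodesic Brunn–Minkowski inequality fails at a vertex of degree three or more (Baudoin & Kelleher, 2016), and entropy is not even semiconvex along Wasserstein geodesics (Erbar et al., 2021). Baudoin & Kelleher (2016) and Krautz (2025) develop weak curvature bounds for the heat flow of a single particle. These do not give mixing bounds for interacting systems.

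In this work, we find the condition at a vertex that restores the Euclidean conclusions, and we prove that it cannot be relaxed. For example, take $k$ equally weighted edges and an energy with slopes $(-1,h,\dots,h)$ at the vertex. Geodesic convexity requires $h\ge1$. The threshold for efficient sampling is $h\ge k-1$.

### 1.1 Outline

Section 2 gives the background. Section 3 presents the cone, the algorithm and the theorems, first on star graphs and then on general graphs. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in Appendix A.

### 1.2 Contributions

- For slopes inside the cone, Theorem 1 gives entropy contraction for the Gibbs sampler at a rate independent of the degree, the jump probabilities and the slopes. Sampling then takes $O(N\log(N/\varepsilon))$ evaluations of the energy (Corollary 1).
- Theorem 2 gives a log-Sobolev inequality whose constant depends neither on $N$ nor on the smoothness of the energy.
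- For every slope vector outside the cone, Theorem 3 gives exponentially slow mixing and NP-hardness. Corollary 2 separates convex optimization from log-concave sampling on products of trees.
- Theorem 4 proves spectral gap bounds on general graphs, with slopes that may depend on the other particles.

## 2 Background

### 2.1 Metric Graphs

Let $\Gamma$ be a connected metric graph with finitely many edges, possibly semi-infinite, and no loops. Each edge has a weight $w_e>0$. The reference measure $\lambda$ is $w_e\,dx$ on edge $e$, and the jump probabilities are $b_{ve}=w_e/\sum_{e'\ni v}w_{e'}$. On a tree, every choice of positive jump probabilities has this form.

A *star graph* has one vertex and $k\ge2$ semi-infinite edges. There we take $w=b$ and write $b_*=\min_e b_e$. We identify the star with the union of the nonnegative coordinate half-axes in $\mathbb R^k$, with unit vectors $\mathbf u_e$. The vertex is $0$, the norm $|\cdot|$ is Euclidean, and inequalities between vectors are coordinatewise.

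The configuration space $\Gamma^N$ carries the $\ell^2$ product of the path metrics. A *cell* is a product of $N$ closed edges. On a star, $\partial_i$ differentiates in the $i$-th particle, away from the vertex.

**Definition 1 (Energy and slopes).** An *energy* is a continuous function $U:\Gamma^N\to\mathbb R$ that is $C^2$ on every cell. If particle $i$ is at a vertex $v$, its *slope vector* $(s_e)_{e\ni v}$ lists the derivatives of $U$ as this particle moves away from $v$ along each edge.

### 2.2 Langevin Diffusion and the Gibbs Sampler

The target distribution is $\mu=Z^{-1}e^{-U}\lambda^{\otimes N}$. The *Langevin diffusion* is defined by the closure of the form $\int|\nabla f|^2d\mu$ on bounded Lipschitz functions. Its generator is
$$\mathcal L=\sum_i\mathcal L_i,\qquad \mathcal L_i=\partial_i^2-(\partial_iU)\,\partial_i ,$$
with the standard boundary conditions in each variable: $f$ is continuous and $\sum_e b_{ve}\partial_ef(v)=0$. For $N=1$ this is the process simulated by Dwaraknath & Ying (2025), with drift $-U'$ and diffusion coefficient $\sqrt2$.

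Let $E_i$ be conditional expectation under $\mu$ given all particles except the $i$-th. The *Gibbs sampler* is the Markov kernel $\mathsf P=N^{-1}\sum_iE_i$. We write $\operatorname{Ent}_\mu F=\int F\log F\,d\mu-\int F\,d\mu\,\log\int F\,d\mu$.

## 3 A Sharp Threshold for Sampling on Metric Graphs

**Definition 2 (Vertex cone).** For jump probabilities $b$ at a vertex of degree $k$, let
$$K(b)=\Big\{s\in\mathbb R^k:\ \sum_e b_es_e\xi_e^2\ge0\ \text{ whenever }\ \sum_eb_e\xi_e=0\Big\}.$$

At a leaf this imposes no condition.

**Lemma 1 (Explicit form of the cone).** *Let $k\ge2$. Then $s\in K(b)$ if and only if either $s\ge0$, or one entry of $s$ is negative, the others are positive, and $\sum_e b_e/s_e\le0$.*

Until Section 3.2, $\Gamma$ is a star. Let $\mathcal U_N(s;m,L)$ be the set of energies on $\Gamma^N$ whose slope vectors all equal $s$ and which satisfy $mI\preceq\nabla^2U\preceq LI$ on every cell. Here $m>0$ and $\kappa=L/m$. We write
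$$U(x)=\sum_i\varphi(x_i)+W(x),\qquad \varphi(y)=\langle s,y\rangle,\qquad \nu=e^{-\varphi}\lambda. \tag{1}$$
Thus $U$ is a linear potential plus an arbitrary strongly convex interaction $W$ with zero slopes.

Let $\gamma_t=z_t^{-1}e^{-t|y|^2/2}\nu(dy)$, where $z_t$ normalizes. To sample $\gamma_t$, choose an edge and draw a truncated Gaussian.

> **Algorithm 1: Gibbs sampler on a star graph**
>
> 1. Draw $x_1,\dots,x_N$ independently from $\gamma_L$.
> 2. Repeat $n$ times:
>    - Choose $i$ uniformly from $\{1,\dots,N\}$.
>    - Draw $y\sim\gamma_m$ and accept it with probability $\exp\big(W(0,x_{-i})-W(y,x_{-i})+m|y|^2/2\big)$. Redraw until a point is accepted.
>    - Set $x_i\leftarrow y$.
> 3. Return $x$.

**Theorem 1 (Entropy contraction inside the cone).** *Let $s\in K(b)$ and $U\in\mathcal U_N(s;m,L)$. For every probability measure $\rho$ on $\Gamma^N$,*
$$\mathrm{KL}(\rho\mathsf P\,\|\,\mu)\le\Big(1-\frac1{\kappa N}\Big)\mathrm{KL}(\rho\,\|\,\mu).$$

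This is the rate that Ascolani, Lavenant & Zanella (2024) obtained on $\mathbb R^N$, which is the case of two equally weighted edges.

**Corollary 1 (Sampling in nearly linear time).** *In the setting of Theorem 1, put $r=z_m/z_L$. If $n\ge\kappa N\log(rN/\varepsilon^2)$, the output of Algorithm 1 is within $\varepsilon$ of $\mu$ in total variation. The expected number of evaluations of $W$ is at most $(1+r)n$. The number $r$ does not depend on $N$, and $r\le\sqrt\kappa$ if $s\ge0$.*

For the Langevin diffusion, no upper bound on the Hessian or the slopes is needed.

**Theorem 2 (Log-Sobolev inequality inside the cone).** *Let $s\in K(b)$. Suppose that $\nabla^2U\succeq mI$ on every cell and that every slope vector of $U$ is at least $s$. Then, for bounded Lipschitz $f$,*
$$\operatorname{Ent}_\mu(f^2)\le\frac{2}{m\,b_*^2}\int|\nabla f|^2d\mu .$$

Relative entropy therefore decays along the Langevin diffusion at rate $2mb_*^2$, for every $N$. Outside the cone, no such bound holds, and changing the algorithm does not help.

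**Theorem 3 (Hardness outside the cone).** *Let $s\notin K(b)$ and $m>0$. There are constants $L,c>0$ with the following properties.*

*(a) For all large $N$, some $U\in\mathcal U_N(s;m,L)$ has Langevin spectral gap at most $e^{-cN}$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples from $\mu$ within total variation $1/2$ for all $N$ and all $U\in\mathcal U_N(s;m,L)$.*

In (b), $W$ is given by an explicit formula in finitely many fixed piecewise polynomials with rational coefficients. Positions are compared after rounding to multiples of $1/N$.

**Corollary 2 (Geodesic convexity is not enough).** *Let $k\ge3$, $b_e=1/k$ and $s=(-1,h,\dots,h)$ with $1\le h<k-1$. Every $U\in\mathcal U_N(s;m,L)$ is $m$-strongly geodesically convex, and proximal gradient descent multiplies $U-\min U$ by at most $1-1/\kappa$ at each step. Nevertheless, for a suitable constant $L$, sampling is NP-hard in the sense of Theorem 3.*

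### 3.1 Why the Cone Appears

The constraint $\sum b_e\xi_e=0$ says that a velocity field $\xi$ conserves mass at the vertex. The form $\sum b_es_e\xi_e^2$ is the contribution of the vertex to the second variation of the energy along such a field.

For Theorem 1, we replace geodesic midpoints by a different addition of sets, which satisfies the Brunn–Minkowski inequality when $s\in K(b)$. For Theorem 2, we move mass through the vertex along a conservative field, splitting it among the edges so that the error is exactly the form above. Both arguments pass to $N$ particles one coordinate at a time, as in Knothe (1957). Their Euclidean models are Bobkov & Ledoux (2000) and Cordero-Erausquin (2002).

For Theorem 3, a negative direction of the form gives a one-particle statistic whose variance exceeds the Brascamp–Lieb bound. A block of particles then has two phases, although its energy is convex on every cell. Encoding MAX-CUT in the phases of such blocks follows Sly (2010) and Galanis, Kalavasis & Kandiros (2024).

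### 3.2 Extension to General Metric Graphs

**Theorem 4 (Spectral gaps on general graphs).** *Let $U$ be an energy on $\Gamma^N$.*

*(a) Suppose that $\nabla^2U\succeq mI$ on every cell and that, at every vertex $v$, every slope vector lies in $K(b_v)$. Then, for bounded Lipschitz $g$,*
$$\operatorname{Var}_\mu g\le\int\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle\,d\mu\le\frac1m\int|\nabla g|^2d\mu .$$
*If also $\partial_i^2U\le L$ for all $i$, the Gibbs sampler has spectral gap at least $m/(LN)$.*

*(b) Suppose instead that $\Gamma$ is compact, that every one-particle conditional law has Langevin gap at least $\alpha$, and that the off-diagonal part of $\nabla^2U$ is $\succeq-\beta I$. Then the Langevin gap of $\mu$ is at least $\alpha-\beta$.*

The constants in (a) do not depend on the lengths, weights or degrees. Its hypotheses force $\Gamma$ to be a tree, because the maximum of $U$ along a cycle would have two negative slopes. Part (b) allows cycles and extends the criterion of Helffer (1998). The proof uses his form of the Bochner argument. Bochner formulas on branched complexes appear earlier in the theory of harmonic maps (Daskalopoulos & Mese, 2008).

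## 4 Examples

**Linear and quadratic potentials.** The star graph experiments of Dwaraknath & Ying (2025) use drifts pointing to the vertex, so their slopes are nonnegative. Adding congestion gives
$$U(x)=\sum_i\Big(\langle s,x_i\rangle+\frac m2|x_i|^2\Big)+\frac JN\Big|\sum_ix_i\Big|^2,\qquad s\ge0,\quad J\ge0 .$$
The last term penalizes the squared load on each edge. Theorems 2 and 4 give Langevin convergence rates independent of both $N$ and $J$.

**Attraction to a point.** On an equally weighted star, the squared path distance to a point inside edge 1 has slopes proportional to $(-1,1,\dots,1)$. For $k\ge3$ these lie outside the cone. Thus the quadratic penalty used by proximal samplers need not preserve the cone condition.

## 5 Conclusion, Limitations and Future Work

On a star graph, the cone $K(b)$ separates nearly linear time sampling from NP-hardness. On any metric tree, it gives dimension-free spectral gaps.

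Our entropy bounds are restricted to stars and refer to one fixed vector $s$. We do not know whether a log-Sobolev inequality uniform in $N$ holds under the hypotheses of Theorem 4(a). We have not optimized the factor $b_*^{-2}$ in Theorem 2. It cannot be smaller than order $\log(1/b_*)$, as one sees from $N=1$, $U=|x|^2/2$ and a function supported on the lightest edge. Finally, Theorem 2 concerns continuous time. We do not bound the bias of timestep splitting for $N$ particles.

## References

- A. Anagnostakis. General diffusions on metric graphs as limits of space-time Markov chains. arXiv:2507.23724, 2025.
- F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
- D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- F. Baudoin, D. J. Kelleher. Differential forms on Dirichlet spaces and Bakry–Émery estimates on metric graphs. arXiv:1604.02520, 2016.
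- P. Berman, M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.
- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.
- G. Daskalopoulos, C. Mese. Harmonic maps from a simplicial complex and geometric rigidity. *J. Differential Geom.* 78, 2008.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- R. V. Dwaraknath, L. Ying. Sampling on metric graphs. arXiv:2512.02175, 2025.
- M. Erbar, D. Forkert, J. Maas, D. Mugnolo. Gradient flow formulation of diffusion equations in the Wasserstein space over a metric graph. arXiv:2105.05677, 2021.
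- M. Freidlin, S.-J. Sheu. Diffusion processes on graphs: stochastic differential equations, large deviation principle. *Probab. Theory Related Fields* 116, 2000.
- A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. *RANDOM*, 2024.
- B. Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp–Lieb inequalities and semiclassical limit. *J. Funct. Anal.* 155, 1998.
- H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.* 4, 1957.
- J. Krautz. Weak curvature conditions on metric graphs. arXiv:2512.15329, 2025.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

## A Appendix: Proofs of Theorems

### A.1 Explicit Form of the Cone

*Proof of Lemma 1.* Nonnegative vectors belong to $K(b)$, so suppose $s_1<0$. Testing with $\xi$ supported on $\{1,c\}$ shows that membership requires $s_c>0$ for all $c\ne1$. Assume this and put $S=\sum_{c\neq1}b_c/s_c$. For fixed $\xi_1$, Cauchy–Schwarz shows that the constrained minimum of $\sum_{c\ne1}b_cs_c\xi_c^2$ is $b_1^2\xi_1^2/S$. Hence $s\in K(b)$ if and only if
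$$\sum_{c\ne1}\frac{b_c}{s_c}\le\frac{b_1}{|s_1|}. \tag{2}$$
∎

### A.2 Reduction to One Particle

In Sections A.2–A.4 we use the decomposition (1). Under the hypotheses of Theorem 1 or 2, $W$ has nonnegative slopes and is convex on cells, so $\partial_iW\ge0$. Put $G_i(x)=\partial_iW(x)\,\mathbf u_e$ if $x_i\neq0$ lies on edge $e$, and $G_i(x)=0$ if $x_i=0$. For $y\in\Gamma$, define
$$\ell_i(x,y)=\langle G_i(x),y-x_i\rangle+\tfrac m2|y-x_i|^2 .$$

**Lemma 2.** *For $x,y\in\Gamma^N$,*
$$W(y)\ge W(x)+\sum_i\ell_i(x,y_i). \tag{3}$$
*If $U\in\mathcal U_N(s;m,L)$, $0<\theta\le1/\kappa$, and $y,z\in\Gamma$ satisfy $z\le(1-\theta)x_i+\theta y$, then*
$$W(z,x_{-i})\le W(x)+\theta\,\ell_i(x,y). \tag{4}$$

*Proof.* For (3), let $z_i=y_i$ if $x_i$ and $y_i$ share a closed edge, and $z_i=0$ otherwise. Then $x,z$ share a cell, and so do $z,y$. Strong convexity and the nonnegative slopes give
$$W(z)\ge W(x)+\sum_i\langle G_i(x),y_i-x_i\rangle+\tfrac m2|z-x|^2,\qquad W(y)\ge W(z)+\tfrac m2|y-z|^2 .$$
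Add these and use $|y-x|^2=|y-z|^2+|z-x|^2$.

For (4), extend $w=W(\cdot,x_{-i})$ to $\mathbb R_+^k$ by $\tilde w(u)=w(0)+\sum_e\big(w(u_e\mathbf u_e)-w(0)\big)$. This function is nondecreasing in each coordinate and has Hessian at most $LI$. Its gradient at $x_i$ is $G_i(x)$, since the slopes of $W$ vanish. Therefore
$$w(z)\le\tilde w\big(x_i+\theta(y-x_i)\big)\le w(x_i)+\theta\langle G_i(x),y-x_i\rangle+\tfrac{L\theta^2}2|y-x_i|^2,$$
and $L\theta\le m$. ∎

We now cut every edge at length $R$. Call the resulting compact star $\Gamma_R$, and condition $\mu$ on $\Gamma_R^N$. Let $X\sim\rho=F\mu$, where $F$ is a positive Lipschitz density. Conditional expectations are defined at every point by integrating the density. Let $p_i(\cdot\mid x_{<i})$ be the conditional density of $X_i$ with respect to $\nu$.

Fix $i$ and $x_{<i}$. Call a bounded Borel function $A$ and a continuous function $B$ on $\Gamma_R$ an *admissible pair* if
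$$B(y)-A(x)\ge\mathbb E\big[\ell_i(X,y)\mid X_{<i}=x_{<i},\,X_i=x\big]\qquad\text{for all }x,y\in\Gamma_R. \tag{5}$$
With $p=p_i(\cdot\mid x_{<i})$, put
$$D(A,B)=\int(A+\log p)\,p\,d\nu+\log\int e^{-B}d\nu .$$

**Lemma 3.** *Let $H_1,\dots,H_N$ be bounded Borel functions on $\Gamma_R^N$. Suppose that $D(A,B)\le\mathbb E[H_i(X)\mid x_{<i}]$ for every $i$, every $x_{<i}$ and every admissible pair. Then $\mathrm{KL}(\rho\|\mu)\le\sum_i\mathbb EH_i(X)$.*

*Proof.* Let $B_i(y_{\le i})=-\log\int e^{-W(y)}\nu^{\otimes(N-i)}(dy_{>i})$. We show by downward induction that, for all $x_{\le i}$ and $y_{\le i}$,
$$B_i(y_{\le i})\ge\mathbb E\Big[W(X)+\sum_{j\le i}\ell_j(X,y_j)+\sum_{j>i}\big(\log p_j(X_j\mid X_{<j})-H_j(X)\big)\,\Big|\,x_{\le i}\Big]. \tag{6}$$
For $i=N$ this is (3). Assume (6) for $i$, and fix $x_{<i}$ and $y_{<i}$. Let $A(x_i)$ be its right side with the term $\ell_i$ removed, and let $B=B_i(y_{<i},\cdot)$. This pair is admissible, and $\log\int e^{-B}d\nu=-B_{i-1}(y_{<i})$. The hypothesis on $D(A,B)$ is then exactly (6) for $i-1$.

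For $i=0$, (6) reads $\mathbb E[W+\sum_j\log p_j]+\log Z\le\sum_j\mathbb EH_j$. The left side is $\mathrm{KL}(\rho\|\mu)$. ∎

### A.3 Entropy Contraction Inside the Cone

For nonempty compact sets $C,C'\subset\Gamma$, define
$$C\oplus C'=\big\{z\in\Gamma:\ z\le x+x'\text{ and }\varphi(z)\le\varphi(x)+\varphi(x')\text{ for some }x\in C,\ x'\in C'\big\}.$$

**Lemma 4 (Brunn–Minkowski on a star).** *If $s\in K(b)$, then $\lambda(C\oplus C')\ge\lambda(C)+\lambda(C')$.*

*Proof.* Let $r_e$ and $r'_e$ be the largest $e$-th coordinates in $C$ and $C'$. If $s$ has a negative entry, call it $s_1$. Then $\varphi$ can be negative only on edge 1. Let $C_1,C_1'$ be the parts of the two sets on that edge.

*Case 1: both sets meet $\{\varphi\ge0\}$.* If $s_e\ge0$, some $x\in C$ has $e$-th coordinate $r_e$ and $\varphi(x)\ge s_er_e$, and likewise for $C'$. So $C\oplus C'$ contains the initial segment of edge $e$ of length $r_e+r_e'$. If $s_1<0$ and, say, $r_1>0$, it also contains $C_1$ and $r_1\mathbf u_1+C_1'$, which share at most one point. The inequality therefore holds edge by edge.

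*Case 2: neither set meets $\{\varphi\ge0\}$.* Both lie on edge 1, and $C\oplus C'\supset C+C'$. The Brunn–Minkowski inequality on the line applies.

*Case 3: $\max_C\varphi=-d<0$ and $\max_{C'}\varphi=h\ge0$.* Here $C$ lies on edge 1, and its innermost point $x^*$ is at distance $d/|s_1|$ from the vertex. On edge 1, the set $C\oplus C'$ contains
$$C,\qquad r_1\mathbf u_1+C_1',\qquad\big\{t\mathbf u_1:\ (d-h)_+\le|s_1|t\le d\big\}.$$
The third set comes from pairing $x^*$ with a maximizer of $\varphi$ on $C'$. These sets overlap only at endpoints, so edge 1 has a surplus of at least $\min(d,h)\,b_1/|s_1|$.

On an edge $c\ne1$ with $r_c'>0$, pairing $x^*$ with $r_c'\mathbf u_c$ gives an initial segment of length $(r_c'-d/s_c)_+$. The deficit on this edge is at most $b_c\min(r_c',d/s_c)\le\min(d,h)\,b_c/s_c$. By (2), the surplus covers the sum of the deficits. ∎

**Lemma 5 (Prékopa–Leindler on a star).** *Let $s\in K(b)$ and $0<\theta<1$. Let $f,g,h\ge0$ be bounded Borel functions on $\Gamma_R$ such that $h(z)\ge f(x)^{1-\theta}g(y)^\theta$ whenever $z\le(1-\theta)x+\theta y$. Then*
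$$\int h\,d\nu\ge\Big(\int f\,d\nu\Big)^{1-\theta}\Big(\int g\,d\nu\Big)^{\theta}.$$

*Proof.* Let $\tilde f,\tilde g,\tilde h$ be the three functions multiplied by $e^{-\varphi}$. We may assume the right side is positive and, by homogeneity, that $\sup\tilde f=\sup\tilde g=1$. For $0<t<1$, take nonempty compact sets $C\subset\{\tilde f>t\}$ and $C'\subset\{\tilde g>t\}$. Then $\big((1-\theta)C\big)\oplus(\theta C')\subset\{\tilde h>t\}$. Lemma 4 and inner regularity give
$$\lambda(\tilde h>t)\ge(1-\theta)\lambda(\tilde f>t)+\theta\lambda(\tilde g>t).$$
Integrate over $t\in(0,1)$ and apply the inequality of arithmetic and geometric means. ∎

*Proof of Theorem 1.* Take $0<\theta<1/\kappa$. Fix $i$, $x_{<i}$ and an admissible pair $(A,B)$. All expectations in this step are conditional on $x_{<i}$. Write $\omega=X_{>i}$. Let $p(\cdot\mid\omega)$ and $\mu(\cdot\mid\omega)$ be the $\nu$-densities of the $i$-th particle given all the others, under $\rho$ and $\mu$ respectively. Define
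$$h(z)=\mathbb E\,\mu(z\mid\omega),\qquad d(x)=\mathbb E\Big[\log\frac{p(x\mid\omega)}{\mu(x\mid\omega)}\,\Big|\,X_i=x\Big].$$
Then $\int h\,d\nu=1$. By Bayes' formula, for every $x$,
$$h(z)=p(x)\,\mathbb E\Big[\frac{\mu(z\mid\omega)}{p(x\mid\omega)}\,\Big|\,X_i=x\Big].$$
If $z\le(1-\theta)x+\theta y$, then Jensen's inequality, (4) and (5) give
$$\log h(z)\ge\log p(x)-d(x)-\theta\big(B(y)-A(x)\big).$$
So Lemma 5 applies with $f=(p\,e^{\theta A-d})^{1/(1-\theta)}$ and $g=e^{-B}$. Since $\log\int f\,d\nu\ge\int p\log(f/p)\,d\nu$, it yields
$$0\ge(1-\theta)\log\int f\,d\nu+\theta\log\int e^{-B}d\nu\ge\theta D(A,B)-\int d(x)\,p(x)\,\nu(dx).$$

The ratio $p(x\mid\omega)/\mu(x\mid\omega)$ equals $F/E_iF$. Thus Lemma 3 applies with $H_i=\theta^{-1}\log(F/E_iF)$. Letting $\theta\uparrow1/\kappa$ gives
$$\operatorname{Ent}_\mu F\le\kappa\sum_i\big(\operatorname{Ent}_\mu F-\operatorname{Ent}_\mu E_iF\big). \tag{7}$$

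This inequality is homogeneous in $F$. For Lipschitz $F$ bounded above and away from zero, dominated convergence lets $R\to\infty$. Almost everywhere approximation extends (7) to Borel $F$ with such bounds. Truncation then extends it to all densities of finite entropy. Finally, convexity of entropy and (7) give
$$\operatorname{Ent}_\mu(\mathsf PF)\le\frac1N\sum_i\operatorname{Ent}_\mu E_iF\le\Big(1-\frac1{\kappa N}\Big)\operatorname{Ent}_\mu F .$$
∎

*Proof of Corollary 1.* Since the slopes of $W$ vanish, $\frac m2|x|^2\le W(x)-W(0)\le\frac L2|x|^2$. Hence the initial law has density at most $r^N$ with respect to $\mu$, and relative entropy at most $N\log r$.

The same bounds in one variable show that the acceptance probability lies between $e^{-(L-m)|y|^2/2}$ and $1$. Each update is therefore an exact Gibbs update and uses at most $r$ proposals on average. Theorem 1 and Pinsker's inequality give the error bound. If $s\ge0$, the substitution $y\mapsto\sqrt\kappa\,y$ gives $z_m\le\sqrt\kappa\,z_L$. ∎

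### A.4 Log-Sobolev Inequality Inside the Cone

**Lemma 6 (Transport through a vertex).** *Let $P,Q$ be positive continuous probability densities on $\Gamma_R$ with respect to $\lambda$. There are a coupling $X\sim P$, $Y\sim Q$ and a real function $\xi$, Lipschitz on each edge, with the following properties. In (iii) and (iv), $a$ is the edge containing $X$.*

1. *(i) $\xi_e(R)=0$ for every $e$, and $\sum_eb_e\xi_e(0)=0$.*
2. *(ii) $1+\xi'(X)=\mathbb E[P(X)/Q(Y)\mid X]$ almost surely.*
3. *(iii) $\langle\mathbf u_a,Y-X\rangle\ge\xi(X)$ almost surely.*
4. *(iv) $\mathbb E\langle s,Y-X\rangle\ge\mathbb E[s_a\xi(X)]$ for every $s\in K(b)$.*
5. *(v) $b_*^2\,\mathbb E\xi(X)^2\le\mathbb E|Y-X|^2$.*

*Proof.* We parametrize each edge by $[0,R]$ and construct $T(x)=x+\xi(x)$. Let $\delta_e$ be the $P$-mass of edge $e$ minus its $Q$-mass. Call $e$ a *source* if $\delta_e>0$ and a *sink* if $\delta_e<0$. On each source $a$, set aside the segment $[0,\bar x_a]$ of $P$-mass $\delta_a$. On each sink $c$, set aside the segment $[0,\bar y_c]$ of $Q$-mass $|\delta_c|$.

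The remaining masses agree on each edge. Couple them by the increasing map $Y=T(X)$. On this part, (ii) holds, (iii) and (iv) are pointwise equalities, and $|\xi(X)|=|Y-X|$. If there are no sources, the proof is complete.

Otherwise let $\delta$ be the sum of $\delta_a$ over the sources, and put $\alpha_a=\delta_a/\delta$. For each sink $c$ and each $\tau\le0$, define $y_c(\tau)$ by
$$\int_{y_c(\tau)}^{\bar y_c}Q_c(u)\,\frac{du}u=-\tau .$$
As $\tau$ runs from $-\infty$ to $0$, $y_c$ increases from $0$ to $\bar y_c$. Put
$$v=\sum_cb_cy_c,\qquad t=\sum_cb_c\int_0^{y_c}Q_c .$$
Then $dt/d\tau=v>0$. We use $t\in(0,\delta]$ as the parameter, so that
$$\frac{dy_c}{dt}=\frac{y_c}{v\,Q_c(y_c)}. \tag{8}$$

For $x<\bar x_a$ on a source $a$, set $t=t(x)=(b_a/\alpha_a)\int_x^{\bar x_a}P_a$. Send $x$ to the point $y_c(t)$ of sink $c$ with probability $b_cy_c(t)/v(t)$, and define
$$T(x)=-\alpha_av(t)/b_a .$$
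The pair $(a,t)$ has law $\alpha_a\,dt$. By (8), the mass received by sink $c$ is $(b_cy_c/v)\,dt=b_cQ_c(y_c)\,dy_c$. So $Y\sim Q$.

Differentiating gives
$$T'(x)=P_a(x)\,v'(t)=\sum_c\frac{b_cy_c}{v}\,\frac{P_a(x)}{Q_c(y_c)},$$
which is (ii). The two definitions of $T$ both give $0$ at $\bar x_a$, and $T'$ is bounded, so $T$ is Lipschitz. At the vertex, $T$ equals $-\alpha_av(\delta)/b_a$ on a source, $\bar y_c$ on a sink, and $0$ on any other edge. Together with $T(R)=R$, this proves (i). Property (iii) holds because $T\le0$ on the mass that crosses the vertex.

For (iv), fix $t$. Put $\zeta_c=y_c$ on sinks, $\zeta_a=-\alpha_av/b_a$ on sources, and $\zeta_e=0$ elsewhere. Then $\sum_eb_e\zeta_e=0$, so
$$\mathbb E\big[\langle s,Y-X\rangle-s_a\xi(X)\mid t\big]=\mathbb E\big[\langle s,Y\rangle-s_aT\mid t\big]=\frac1v\sum_eb_es_e\zeta_e^2\ge0 .$$

For (v), we have $T^2\le v^2/b_*^2$ on the crossing mass. The sinks have total weight at most $1-b_*$, so Hölder's inequality gives
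$$\mathbb E\big[|Y|^2\mid t\big]=\frac1v\sum_cb_cy_c^3\ge\frac{v^2}{(1-b_*)^2}.$$
Thus $\mathbb E[T^2\mid t]\le\beta^2\,\mathbb E[|Y|^2\mid t]$ with $\beta=(1-b_*)/b_*$. On the crossing mass, $|Y-X|^2=|X|^2+|Y|^2$ and $\xi^2\le(1+\beta^2)(|X|^2+T^2/\beta^2)$. Since $1+\beta^2\le b_*^{-2}$, (v) follows. ∎

*Proof of Theorem 2.* Fix $i$, $x_{<i}$ and an admissible pair $(A,B)$. For $x\ne0$ let $\sigma(x)=\mathbb E[\partial_iW\mid x_{<i},X_i=x]\ge0$. Differentiating the marginal density gives, for almost every $x$,
$$(\log p)'(x)+\sigma(x)=\mathbb E[\partial_i\log F\mid x_{<i},X_i=x]. \tag{9}$$

Apply Lemma 6 to $P=pe^{-\varphi}$ and $Q\propto e^{-B-\varphi}$. For the resulting one-particle coupling $(X,Y)$,
$$D(A,B)=\mathbb E[A(X)-B(Y)]+\mathbb E\log\frac{P(X)}{Q(Y)}-\mathbb E\langle s,Y-X\rangle .$$
By (5) and (iii), the first term is at most $-\mathbb E[\sigma\xi]-\frac m2\mathbb E|Y-X|^2$. By (ii) and $\log u\le u-1$, the second is at most $\mathbb E\xi'$. By (iv), the third is at most $-\mathbb E[s_a\xi]$.

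Since $P$ is continuous at the vertex, (i) removes all boundary terms when we integrate by parts. Hence $\mathbb E\xi'=-\mathbb E\big[\xi\,((\log p)'-s_a)\big]$. The terms containing $s_a$ cancel, and (v) gives
$$D(A,B)\le-\mathbb E\big[\xi\,((\log p)'+\sigma)\big]-\frac{mb_*^2}2\mathbb E\xi^2\le\frac{\mathbb E\big[((\log p)'+\sigma)^2\big]}{2mb_*^2}.$$
By (9) and Jensen's inequality, Lemma 3 applies with $H_i=(\partial_i\log F)^2/(2mb_*^2)$, set to zero where the derivative does not exist. Therefore
$$\operatorname{Ent}_\mu F\le\frac1{2mb_*^2}\int\frac{|\nabla F|^2}F\,d\mu .$$
Take $F$ proportional to $f^2+\eta$. Let $\eta\downarrow0$ and then $R\to\infty$. ∎

### A.5 Hardness Outside the Cone

We use the following result of Berman & Karpinski (1999). There is $\varepsilon_0\in(0,1/2)$ such that it is NP-hard to approximate the maximum cut of a 3-regular graph within a factor $1-\varepsilon_0$. A *spline* below is a $C^2$ piecewise polynomial with finitely many pieces, rational knots and rational coefficients.

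*Proof of Theorem 3.*

**Step 1: a statistic with large variance.** Since $s\notin K(b)$, there is $\zeta$ with $\sum b_e\zeta_e=0$ and $\sum b_es_e\zeta_e^2<0$. After a small perturbation within this hyperplane, all $\zeta_e$ are nonzero. For $t>0$, put $g(x)=|x|/(t\zeta_e)$ on edge $e$. Let $\pi$ be the probability measure proportional to $e^{-\varphi-g^2/2}\lambda$. Under $\pi$, the density of $g$ at $u\in\mathbb R$ is proportional to
$$e^{-u^2/2}\sum_{e:\ \zeta_eu>0}b_e|\zeta_e|\,e^{-ts_e|\zeta_e||u|}.$$
The sums of $b_e|\zeta_e|$ over the two signs have a common value $\beta$. So this density is standard Gaussian at $t=0$. Its mean is $O(t)$. Expanding its second moment, and using $\mathbb E|Z|^3-\mathbb E|Z|=\sqrt{2/\pi}$ for a standard Gaussian $Z$, gives
$$\operatorname{Var}_\pi g=1-\frac{t}{\beta\sqrt{2\pi}}\sum_eb_es_e\zeta_e^2+O(t^2)\ge1+2c_0t$$
for some $c_0>0$ and all small $t$.

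Replace each $t\zeta_e$ by a nearby rational number $l_e$ in the definitions of $g$ and $\pi$. Choose an odd spline $\chi$ with $\chi'(0)=0$, $0\le\chi'\le1$, and $\chi'=1$ outside a small interval. If both changes are small enough, then $v:=\operatorname{Var}_\pi\chi(g)\ge1+c_0t$.

Put $\eta=(1-1/v)/5$. Then $\eta$ is at least of order $t$, while $l_e^2=O(t^2)$. Fix $t$ so small that $\eta/\max_el_e^2\ge m$, and let $L=2/\min_el_e^2$.

**Step 2: two phases.** Let $a$ be the mean of $\chi(g)$ under $\pi$, and let $I$ be its Cramér rate function. All exponential moments are finite. So $I$ is convex and superlinear, it is smooth near $a$, and
$$I(a)=I'(a)=0,\qquad I''(a)=1/v=1-5\eta .$$

Choose $\delta>0$ so small that $I''\le1-4\eta$ on $[a-2\delta,a+2\delta]$ and $2\delta\|\chi''\|_\infty\le\eta$. Take a continuous cutoff with values in $[0,1]$, supported in that interval and equal to $1$ on $[a-\delta,a+\delta]$. Let $\vartheta_0''$ be $I''$ times this cutoff, with $\vartheta_0(a)=\vartheta_0'(a)=0$. Then $\vartheta_0\le I$ everywhere, with equality on $[a-\delta,a+\delta]$. Moreover,
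$$\|\vartheta_0''\|_\infty+\|\chi''\|_\infty\|\vartheta_0'\|_\infty\le1-3\eta .$$

Let $\psi$ be a nondecreasing spline equal to $-1$ on $(-\infty,a-\delta/2]$ and to $1$ on $[a+\delta/2,\infty)$. We use two kinds of polynomial $\mathcal Q$ on $\mathbb R^q$:

- $\mathcal Q(\sigma)=-\sigma_1^2$, with $q=1$;
- $\mathcal Q(\sigma)=\sum_{uu'\in\mathcal E}\sigma_u\sigma_{u'}$, for a 3-regular graph with $q$ vertices and edge set $\mathcal E$.

Put $\Psi(M)=\mathcal Q(\psi(M_1),\dots,\psi(M_q))$. Since the degrees are bounded, there is a rational $\gamma>0$, independent of the graph, such that everywhere
$$\gamma\big(\|\nabla^2\Psi\|_{\rm op}+\|\chi''\|_\infty\max_u|\partial_u\Psi|\big)\le\eta .$$

Let $\tau=\gamma\varepsilon_0/5$. Approximate $\vartheta_0$ by a spline $\vartheta$ whose value at $a$ is close and whose first two derivatives are uniformly close. Since $I-\vartheta_0$ is nonnegative and superlinear, we can arrange that
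$$\vartheta\le I+\tau,\qquad\vartheta(a\pm\delta)\ge I(a\pm\delta)-\tau,\qquad\|\vartheta''\|_\infty+\|\chi''\|_\infty\|\vartheta'\|_\infty\le1-2\eta .$$

Let $\Lambda_n$ be the law of the average of $n$ independent copies of $\chi(g)$ under $\pi$. By Cramér's theorem, $(\Lambda_n)$ satisfies the large deviation principle with rate $I$. Since $\vartheta$ is Lipschitz and all exponential moments are finite, Varadhan's lemma gives $n^{-1}\log\int e^{n\vartheta}d\Lambda_n\to\sup(\vartheta-I)$ (Dembo & Zeitouni, 1998, Theorems 2.2.3 and 4.3.1). Applying also the large deviation lower bound near $a\pm\delta$, we get, for all large $n$ and both signs,
$$\int e^{n\vartheta}d\Lambda_n\le e^{2\tau n},\qquad\int_{\{\psi=\pm1\}}e^{n\vartheta}d\Lambda_n\ge e^{-2\tau n}. \tag{10}$$

**Step 3: the energy.** Divide $N=nq$ particles into $q$ blocks of size $n$. Let $M_u$ be the average of $\chi(g(x_i))$ over block $u$. Define
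$$U(x)=\sum_i\Big(\varphi(x_i)+\frac{g(x_i)^2}2\Big)+n\,\Theta(M),\qquad\Theta(M)=\gamma\Psi(M)-\sum_u\vartheta(M_u).$$
All slope vectors equal $s$, because $\chi'(0)=0$.

On a cell, the numbers $g_i=g(x_i)$ are linear coordinates. Write $u(i)$ for the block of particle $i$. In these coordinates, the Hessian of $U$ is the identity plus the matrix
$$\delta_{ij}\,\chi''(g_i)\,\partial_{u(i)}\Theta+\frac1n\chi'(g_i)\chi'(g_j)\,\partial_{u(i)}\partial_{u(j)}\Theta .$$
Since $|\chi'|\le1$, this matrix has norm at most $\|\chi''\|_\infty\max_u|\partial_u\Theta|+\|\nabla^2\Theta\|_{\rm op}\le1-\eta$. Returning to arc length gives $U\in\mathcal U_N(s;m,L)$.

Under $\mu$, the law of $M$ is proportional to $e^{-n\Theta}\Lambda_n^{\otimes q}$. We call this unnormalized measure the *weight*.

**Step 4: proof of (a).** Take $q=1$ and $n=N$. By (10), each event $\{\psi(M)=\pm1\}$ has weight at least $e^{(\gamma-2\tau)N}$. The event $\{|\psi(M)|\le1/2\}$ has weight at most $e^{(\gamma/4+2\tau)N}$.

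Let $f$ be $2\psi(M)$ truncated to $[-1,1]$. Its gradient is bounded uniformly in $N$ and vanishes outside the last event. Its variance is at least $\min_\pm\mu(\psi(M)=\pm1)$. Hence
$$\frac{\int|\nabla f|^2d\mu}{\operatorname{Var}_\mu f}\le Ce^{-(3\gamma/4-4\tau)N}.$$
Since $\tau\le\gamma/10$, this proves (a).

**Step 5: proof of (b).** Fix one $n$ satisfying (10), and take $\mathcal Q$ from a 3-regular graph. The formula for $W$ can be written down in polynomial time. Let $\mathcal Q^*$ be the minimum of $\mathcal Q$ on $\{\pm1\}^q$.

Restricting to an optimal sign pattern shows that the total weight is at least $e^{-2\tau N-n\gamma\mathcal Q^*}$. The event $\{\Psi(M)>\mathcal Q^*+\varepsilon_0q\}$ has weight at most $e^{2\tau N-n\gamma\mathcal Q^*-\gamma\varepsilon_0N}$. Its probability is therefore at most $e^{-\tau N}$.

Rounding the positions to multiples of $1/N$ changes $\Psi(M)$ by $O(1)$. So a sampler as in (b) produces, with probability at least $1/2-e^{-\tau N}$, a point of $[-1,1]^q$ at which $\mathcal Q\le\mathcal Q^*+\varepsilon_0q+O(1)$. As $\mathcal Q$ is affine in each variable, we can move the coordinates to $\pm1$ one at a time without increasing it.

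The cut defined by $\sigma\in\{\pm1\}^q$ has size $(|\mathcal E|-\mathcal Q(\sigma))/2$. Our cut is thus within $\varepsilon_0q/2+O(1)$ of the maximum, which is at least $3q/4$. For large $q$ this is a $(1-\varepsilon_0)$-approximation. Repeating and keeping the best cut gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Corollary 2.* By Lemma 1, $s\notin K(b)$, so Theorem 3 applies.

Every geodesic of $\Gamma^N$ lies in an isometric copy of $\mathbb R^N$, obtained by choosing two edges in each factor. On this copy, $W$ is $C^1$ with piecewise Hessian between $mI$ and $LI$. Each $\varphi(x_i)$ is convex there, because $s_e+s_{e'}\ge0$ for $e\ne e'$. This proves strong geodesic convexity.

Given $x$, let $t_i$ be the signed path distance from $x_i$ to $z_i$, counted as positive if the path starts away from the vertex. A proximal gradient step minimizes over $z$ the separable function
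$$W(x)+\sum_i\Big(\partial_iW(x)\,t_i+\frac L2t_i^2+\varphi(z_i)\Big).$$
This function lies between $U(z)$ and $U(z)+\frac{L-m}2\operatorname{dist}(x,z)^2$. Evaluate it at the point a fraction $1/\kappa$ of the way from $x$ to the minimizer of $U$. By strong convexity, its value there is at most $(1-1/\kappa)U(x)+(\min U)/\kappa$. ∎

### A.6 Spectral Gaps on General Graphs

*Proof of Theorem 4.* First let $\Gamma$ be compact. Let $\mathcal D$ be the span of the $N$-fold products of eigenfunctions of the Laplacian on $L^2(\Gamma,\lambda)$ with the standard boundary conditions. Its elements are smooth on cells and satisfy those conditions in each variable. It is a core for the product Laplacian $\Delta$.

Multiplication by the Lipschitz functions $e^{\pm U}$ preserves the form domain. It follows that $\mathcal L=\Delta-\nabla U\cdot\nabla$ has the same domain as $\Delta$, and that $\mathcal D$ is a core for $\mathcal L$. The operator $\mathcal L$ has compact resolvent, and its kernel consists of the constants. Hence $\mathcal L\mathcal D$ is dense among the mean-zero functions in $L^2(\mu)$. Norms below are in this space.

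Let $f\in\mathcal D$. On each edge, expand $(f''-U'f')^2$ and integrate the term $-U'(f'^2)'$ by parts against $e^{-U}$. This gives
$$\|\mathcal L_if\|^2=\int\big[(\partial_i^2f)^2+\partial_i^2U\,(\partial_if)^2\big]d\mu+V_i, \tag{11}$$
where
$$V_i=\frac1Z\sum_v\int_{\{x_i=v\}}\ \sum_{e\ni v}w_es_e\,(\partial_{i,e}f)^2\,e^{-U}d\lambda^{\otimes(N-1)} .$$
Here $s$ is the slope vector at the point of integration, and $\partial_{i,e}$ differentiates away from $v$ along $e$.

For $j\ne i$, the function $\mathcal L_jf$ is continuous in $x_i$, and $\partial_if$ satisfies the standard boundary conditions in $x_j$. We can therefore integrate by parts in $x_i$ and then in $x_j$ without boundary terms. Using $\partial_i\mathcal L_jf=\mathcal L_j\partial_if-\partial_i\partial_jU\,\partial_jf$, we obtain
$$\int\mathcal L_if\,\mathcal L_jf\,d\mu=\int\big[(\partial_i\partial_jf)^2+\partial_i\partial_jU\,\partial_if\,\partial_jf\big]d\mu. \tag{12}$$

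In case (a), $V_i\ge0$, because $\sum_ew_e\partial_{i,e}f=0$ and $s\in K(b_v)$. Summing (11) and (12) gives
$$\|\mathcal Lf\|^2=\int\big[\|\nabla^2f\|_{\rm HS}^2+\langle\nabla^2U\,\nabla f,\nabla f\rangle\big]d\mu+\sum_iV_i. \tag{13}$$
For Lipschitz $g$, Cauchy–Schwarz and (13) imply
$$\Big|\int g\,\mathcal Lf\,d\mu\Big|=\Big|\int\nabla g\cdot\nabla f\,d\mu\Big|\le\Big(\int\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle\,d\mu\Big)^{1/2}\|\mathcal Lf\| .$$
The density of $\mathcal L\mathcal D$ gives the variance bound.

If $\partial_i^2U\le L$, comparing (11) with (13) gives $\sum_i\|\mathcal L_if\|^2\le(L/m)\|\mathcal Lf\|^2$. Since $E_i\mathcal L_if=0$, every $g\in L^2(\mu)$ satisfies
$$\Big|\int g\,\mathcal Lf\,d\mu\Big|=\Big|\sum_i\int(g-E_ig)\,\mathcal L_if\,d\mu\Big|\le\Big(\frac Lm\sum_i\|g-E_ig\|^2\Big)^{1/2}\|\mathcal Lf\| .$$
Thus $\operatorname{Var}_\mu g\le(LN/m)\int g\,(g-\mathsf Pg)\,d\mu$, which is the claimed gap for the Gibbs sampler.

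If $\Gamma$ has semi-infinite edges, cut them at length $R$. The new vertices are leaves, where the cone condition is empty. Both inequalities pass to the limit $R\to\infty$ for bounded $g$, and the second extends to $L^2(\mu)$ by density.

In case (b), we may assume $\alpha>\beta$. The one-particle gap gives $\|\mathcal L_if\|^2\ge\alpha\|\partial_if\|^2$. Adding (12) over $i\ne j$ yields $\|\mathcal Lf\|^2\ge(\alpha-\beta)\|\nabla f\|^2$. The same duality argument gives $(\alpha-\beta)\operatorname{Var}_\mu g\le\|\nabla g\|^2$. ∎
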